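# Private Estimation when the Privacy Demands are Secret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous Differential Privacy (DP) lets each user choose a privacy level. Its optimality theory mostly treats these demands as public, although a demand that is correlated with the data can reveal the data. We determine the cost of keeping the demands secret, for every task and every demand vector. We give one task-independent reduction that protects each user's demand and data together. For any fixed γ > 0, it matches the best mechanism tailored to the true demands, once those demands are scaled by 1−γ and users of total demand O(log log n) are withdrawn. No bound on the number of users or on the range of their demands is needed, and the log log n term is necessary. For mean and frequency estimation under arbitrary correlations, secrecy multiplies the optimal PAC error by Θ(log log n) and the optimal mean-squared error by Θ(log² n) in the worst case. In the local model, the cost can be polynomial in n.

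## 1 Introduction

A request for privacy is itself information. A patient who insists on strong protection may be signalling a diagnosis, and an employee who does so may be signalling an unusual salary. Yet the standard definition of Heterogeneous DP (HDP) allows the server to publish every request. The optimal mechanisms do leak the requests, because they compute their weights and noise levels from them.

Chaudhuri and Courtade [3] studied mean and frequency estimation when data and demands are correlated and the demands are public. They closed by asking for mechanisms that also protect the demands, and they later supplied a definition for this purpose [4]. The basic question is then quantitative: how much accuracy is lost when a mechanism must conceal the very demands to which it should be tuned?

### 1.1 Our Contribution and Problem Description

Each user sends a datapoint and a demand to a trusted server. The output must protect the pair at the level demanded. We compare such a server with an oracle that may publish the demands and runs the minimax mechanism for them.

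Our main result, Theorem 5, is that the oracle has almost no advantage, whatever the task. The theorem places no structure on the data space, the output space or the loss. It covers statistical problems as well as the correlated and weakly-correlated settings of [3]. In the last two, a general loss is measured on a dataset from which a few records are missing. For linear queries in the correlated setting, the guarantee holds on the full dataset.

We then show that the remaining advantage is real. The log log n overhead cannot be removed, even with public n, independent data, and any constant-factor slack in privacy and error. We also find the exact order of the price for the two problems of [3], under both of their error metrics, and we characterize the local model.

*Organization:* Section 2 sets up the problem and Section 3 gives the reduction. Section 4 works through an example. The theorems are stated in Section 5 and discussed in Sections 6 and 7. Proofs are in the appendices.

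### 1.2 Related Work

Early work on HDP includes Alaggan et al. [1] and Jorgensen et al. [16]. Optimal mean estimators for public demands appear in [5, 12]. Cyffers and Ziani [7] compare them with the use of one common privacy level. Ghosh and Roth [13] identified the danger of correlated demands in the setting of auctions.

The add-remove definition that we use comes from [4, 16]. Those papers give mechanisms that satisfy it, based on weighting and sampling. Chen et al. [6] give a general method whose error depends on the smallest demand present in the dataset.

The closest work is by Dong and Ge [8]. They round the demands to a fixed geometric grid, publish a noisy underestimate of the count at each level, and subsample to those counts. Steps 4 and 5 of our algorithm follow them. Their rounding can halve each demand, and the deleted users have polylogarithmic total demand. They prove optimality up to logarithmic factors for Gaussian means, and they note that the reduction may apply more widely although their utility analysis is specific to that problem. We prove a utility theorem for all tasks, replace the factor 1/2 by 1−γ, and reduce the overhead to its optimal order.

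Our choice of grid adapts the private partitions of Dwork et al. [10], which rest on the sparse vector technique [11]. Our randomized rounding extends the sampling idea of [16]. The comparison with the oracle uses the transfers of Hardy, Littlewood and Pólya [15]. The lower bounds use packing [14] and secret sharing [18].

## 2 Problem Definition

### 2.1 Notation

Demand vectors ε ∈ [0,∞]ⁿ are sorted in non-decreasing order, and $\epsilon^{[s]}$ consists of the s largest entries. Let

$$m_\epsilon(b)=\max\{h\le n:\ \epsilon_1+\dots+\epsilon_h\le b\}$$

be the largest number of users with total demand at most b. We write Lap(b) for the Laplace law of scale b, and we fix an arbitrary point $x_\circ$ of the data space $\mathcal X$. The symbols ≲ and ≃ hide universal constants, and $\lesssim_\gamma$ hides constants that depend only on γ.

### 2.2 Problem Definition

**Definition 1 (Public demands).** A mechanism M on $\mathcal X^n$ is *ε-DP* if $\mathbb P\{M(x)\in S\}\le e^{\epsilon_i}\,\mathbb P\{M(x')\in S\}$ for all measurable S, all i, and all x, x′ that differ only in coordinate i.

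**Definition 2 (Hidden demands [4, 16]).** Let A act on finite multisets of pairs (x, ε). It is *demand-hiding* if, for all D, all pairs (x, ε) and all measurable S,

$$e^{-\epsilon}\,\mathbb P\{A(D)\in S\}\ \le\ \mathbb P\{A(D+(x,\epsilon))\in S\}\ \le\ e^{\epsilon}\,\mathbb P\{A(D)\in S\}.$$

An infinite demand imposes no constraint in either definition.

A *task* consists of a data space, an output space and a non-negative loss ℓ. We consider three settings.

1. **Correlated (c).** An adversary picks $x\in\mathcal X^n$, and user i holds $x_i$. The loss ℓ(y, x) is defined for datasets of every size and ignores the order of x.
2. **Weakly-correlated (wc).** The same, except that x is uniformly permuted before it is handed to the users.
3. **Statistical (stat).** An adversary picks P from a given family. The data are i.i.d. from P and the loss is ℓ(y, P).

**Definition 3 (Minimax rates).** In each setting, $\mathcal R(\epsilon,\beta)$ is the infimum of those α for which some ε-DP mechanism has $\mathbb P\{\ell>\alpha\}\le\beta$ against every choice of the adversary. The *rate after withdrawal*, $\mathcal R^B(\epsilon,\beta)$, is the maximum of $\mathcal R(\epsilon',\beta)$ over all ε′ obtained from ε by zeroing entries of total at most B.

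### 2.3 Modeling Choice & Motivation

Definition 2 compares participation with opting out. Replacing (x, ε) by (x′, ε′) therefore costs at most ε+ε′. Asking for min{ε, ε′} would force everyone down to twice the smallest permitted demand, by a folklore argument recorded in [7].

Withdrawal is a mild change to the benchmark. If all users demand ε, it removes at most B/ε of them. In general,

$$\mathcal R^B(\epsilon,\beta)\le \mathcal R(\epsilon,\beta e^{-B}).\tag{1}$$

To see this, overwrite the withdrawn coordinates with $x_\circ$. By group privacy, the probability of failure grows by a factor of at most $e^B$. Thus a withdrawal of O(log log n) costs no more than a union bound over polylogarithmically many events.

## 3 Algorithm Description

The reduction builds a vector η of *slot budgets* that is safe to publish. It secretly seats users in the slots and runs an η-DP mechanism $M_\eta$.

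Publishing the number of slots at a level wastes some demand, so we cannot afford to publish every level. We open a level only when enough demand has accumulated to pay for it. Users between two open levels are rounded up or down at random, which preserves their budgets on average even when the two levels are far apart.

Fix γ ∈ (0,1) and β ∈ (0, 1/4]. For $j\in\mathbb Z$, set

$$g=\frac{\gamma}{15},\qquad t_j=g(1+g)^{-j},\qquad \lambda_j=\log\frac{8(1+|j|)^2}{\gamma\beta},\qquad \theta_j=\frac{8\lambda_j}{g^2}.$$

**Algorithm 1: Hidden-Demand Reduction (HDR).** Draw independent variables $\nu_j,\rho_j\sim\mathrm{Lap}(3/g)$ and $\zeta_j\sim \mathrm{Lap}(1/(gt_j))$.

1. **Discretize.** Let $u_i$ be the largest level $t_j\le\epsilon_i/(1+5g)$. If $\epsilon_i\in\{0,\infty\}$, let $u_i=\epsilon_i$.
2. **Scan.** All levels j ≤ 0 are open. For j = 1, 2, …, let $j^-$ be the last open level before j. Let $q_j$ be the sum of those $u_i$ with $t_j\le u_i<t_{j^-}$. Open level j if $q_j+\nu_j\ge\theta_j+\rho_{j^-}$.
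3. **Round.** If $u_i$ is an open level or ∞, set $T_i=u_i$. If it lies below all open levels, set $T_i=0$. Otherwise, independently round it to one of the two adjacent open levels, with $\mathbb E T_i=u_i$.
4. **Count.** For each open j, let $N_j=\#\{i:T_i=t_j\}$. Let $s_j$ be the non-negative integer nearest to $N_j+\zeta_j-\lambda_j/(gt_j)$. The vector η has $s_j$ entries equal to $t_j$, and one entry ∞ for each user with infinite demand.
5. **Fill.** At each open level, pad the $N_j$ datapoints with copies of $x_\circ$ until there are at least $s_j$. Put a uniformly random ordered selection of $s_j$ of them in the slots. Seat the users with infinite demand in the infinite slots, in random order.
6. **Return** $M_\eta$ applied to the contents of the slots.

Since $\sum_j e^{-\lambda_j}<\infty$, the Borel–Cantelli lemma shows that almost surely only finitely many levels j ≥ 1 open and η is finite.

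**Lemma 4 (Privacy Guarantee).** *If each $M_\eta$ is η-DP, then HDR is demand-hiding.*

The proof is in Appendix A.

## 4 A Representative Example

Consider estimating the mean of a distribution on [0,1] with demands 1/n, 1/(n−1), …, 1/2, 1. A similar vector is used in [7]. The total demand is about log n and the sum of squared demands is bounded. Weighting users in proportion to their demands therefore gives error O(1/log n).

A common privacy level t gives constant error, since at most 1/t users accept it. A fixed dyadic grid also fails. Its level near t holds about 1/t users, which is the scale of the noise in its count, so the downward shift typically empties the level.

By Theorem 5 below, HDR competes with an oracle that keeps total demand (1−γ) log n − O(log log n). Its error is again O(1/log n).

## 5 Performance Analysis

The table summarizes the cost of hiding the demands. Here k is the number of categories, and mean estimation behaves like k = 2.

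| Problem | Cost of hiding | Result |
|---|---|---|
| Any task, fixed γ and β | Total demand Θ(log log n) is withdrawn | Theorems 5, 7 |
| Frequencies, correlated, PAC | Factor $\Theta(1+\log\log n/\log(k/\beta))$ | Theorem 8 |
| Frequencies, correlated, MSE | Factor $\Theta((1+\log n/\log k)^2)$ | Theorem 8 |
| Any task, local model | Demands are replaced by their mean | Theorem 9 |

### 5.1 Minimax Optimality for Every Task

Fix a task and a setting. Let A be HDR, with $M_\eta$ chosen to attain $\mathcal R(\eta,(1-\gamma)\beta)$. If this infimum is not attained, our error bounds hold with an arbitrarily small additive slack. Note that A depends on neither n nor ε.

**Theorem 5 (Universal Optimality).** *There is a constant $C_\gamma$, depending only on γ, such that the following holds for every n and every $\epsilon\in[0,\infty]^n$. Let*

$$B=C_\gamma\Big(\log\log(n+2)+\log\tfrac1\beta\cdot\log\log\tfrac1\beta\Big).$$

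**(A) Statistical setting.** *For every P, with probability at least 1−β,*

$$\ell(A(D),P)\le \mathcal R^B_{stat}\big((1-\gamma)\epsilon,\,(1-\gamma)\beta\big).$$

**(B) Correlated and weakly-correlated settings.** *For every x, with probability at least 1−β, the slots hold a sub-dataset x′ of x of size $s\ge n-m_\epsilon(B)$, and*

$$\ell(A(D),x')\le \mathcal R^B\big((1-\gamma)\epsilon^{[s]},\,(1-\gamma)\beta\big).$$

*If every finite demand is at most 1/γ, the factor log log(1/β) can be omitted from B.*

The error is not multiplied by any constant. For a general loss, some omission of records in (B) is unavoidable, because a demand-hiding mechanism cannot even count the users who demand zero. For linear queries we can return to the full dataset.

**Corollary 6 (Linear Queries under Arbitrary Correlations).** *Let $\mathcal X$ have diameter Δ < ∞ in a normed space. Let ℓ(y,x) = ‖y−μ(x)‖, where μ(x) is the empirical mean. Put $R=\mathcal R^B_c((1-\gamma)\epsilon,(1-\gamma)\beta)$ and $h=m_\epsilon(B)/n$. For every x, with probability at least 1−β,*

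$$\|A(D)-\mu(x)\|\le\min\Big\{\frac{R}{1-h}+\Delta h,\ 8R\Big\}.$$

Both results are proved in Appendix B. The next theorem shows that the dependence of B on n is optimal. Its proof is in Appendix C.

**Theorem 7 (The Overhead is Necessary).** *Fix Γ ≥ 1 and H > 1. For all sufficiently large n there is a statistical task with positive loss and the following property. For every demand-hiding A there are $\epsilon\in[0,1]^n$ and P such that*

$$\mathbb P\Big\{\ell(A(D),P)\ge H\cdot\mathcal R^{B}_{stat}(\epsilon/\Gamma,\,1/8)\Big\}>\frac14,\qquad\text{where } B=\frac{\log\log n}{8\Gamma}.$$

### 5.2 The Exact Price in the Correlated Regime

Consider empirical frequency estimation over k ≥ 2 categories with $\ell_\infty$ error. Following [3], let $\mathcal R_c^f(k,\beta,\epsilon)$ and $\mathcal E_c^f(k,\epsilon)$ be the PAC and MSE minimax rates for public demands.

For a demand-hiding mechanism and a demand vector, divide the mechanism's worst-case (1−β)-quantile error by $\mathcal R^f_c$. Take the supremum of this ratio over all vectors with at most n entries in [0,1]. The infimum of the result over mechanisms is the *price* $\Pi_{\mathbb P}$. Define $\Pi_{\mathbb E}$ in the same way from mean-squared error.

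**Theorem 8 (Price of Hiding).** *For n ≥ 3, k ≥ 2 and β ≤ 1/4,*

$$\Pi_{\mathbb P}\simeq 1+\frac{\log\log n}{\log(k/\beta)},\qquad\qquad \Pi_{\mathbb E}\simeq\Big(1+\frac{\log n}{\log k}\Big)^2 .$$

*The same formulas with k = 2 hold for empirical mean estimation on [0,1].*

The proof is in Appendix D. Unlike Theorem 7, these lower bounds use the fact that the number of users is also hidden. The larger MSE price is a superefficiency effect, similar to the one in adaptive estimation [2].

### 5.3 The Local Regime

Remark 1 of [4] points out that a server which receives only randomized messages may not know which of them are informative. We make this precise.

In a local protocol each user speaks once, through a randomizer that may depend on earlier messages. The protocol is *demand-hiding* if every randomizer Q(·|x, ε) is within a factor $e^{\pm\epsilon}$ of an opt-out law $Q_0$ that depends on neither x nor ε.

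**Theorem 9 (Local Model).** *Let the demands be i.i.d. from a known law on [0,1] with mean $\bar\epsilon>0$, independently of the data.*

**(A)** *Every demand-hiding protocol has the same transcript law, on every dataset, as some homogeneous $3\bar\epsilon$-locally private protocol.*

**(B)** *Every $\bar\epsilon/4$-locally private protocol has the same transcript law, on every dataset, as some demand-hiding protocol.*

The proof is in Appendix E. For example, let each demand be 1 with probability p ≤ 1/3 and 0 otherwise. With public demands, a Bernoulli mean can be estimated with MSE O(1/(np)). For ε ≤ 1, the minimax MSE under ε-local privacy is of order min{1, 1/(nε²)} [9]. Hidden demands therefore give order min{1, 1/(np²)}. At $p=n^{-1/2}$, hiding the demands turns a vanishing error into a constant one.

## 6 Extended Discussion

*Approximate privacy:* Replace each probability ℙ{·} in Definitions 1 and 2 by ℙ{·}+δ. User i then receives $(\epsilon_i,\delta(e^{\epsilon_i}-1))$-DP. Lemma 4, Theorem 5 and Corollary 6 remain true for every δ, with the same proofs. These proofs only chain such inequalities and average them against probability distributions, and both operations apply equally to ℙ{·}+δ.

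*Unknown joint laws:* Suppose the pairs $(x_i,\epsilon_i)$ are i.i.d. from any law on [k]×[0,1] with $\mathbb P\{\epsilon_i\le t\}\lesssim t^a$. For every t > 0 we have $m_\epsilon(b)\le\#\{i:\epsilon_i\le t\}+b/t$. For fixed k and β, bound (6) in Appendix D is then of order $(\log\log n/n)^{a/(1+a)}$ in probability. When a > 1, this is smaller than the sampling error, however the demands depend on the data.

*Implementation:* Given any public bound $\bar n\ge n$, the scan may stop at the first level j ≥ 1 with $t_j\le1/\bar n$. The analysis is unchanged. HDR calls the underlying mechanism once, and it decides who sits in which slot without reading any datapoint.

## 7 Future Work: Other Forms of Demand

We have not optimized $C_\gamma$, and we make no claim about performance at small sample sizes. Theorem 7 uses a task with many acceptable answers. We do not know whether statistical estimation of a single parameter in a metric space ever needs an overhead that grows with n, once constant-factor losses are allowed. It is also open whether Theorem 5 has an analogue for concentrated DP, where random budgets do not average as they do in Step 3.

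## Appendix A. Proof of Lemma 4

Let D′ = D + (x, ε) with ε finite, and let u be the new user's discretized demand. If ε = 0, the user has no effect, so assume u > 0.

**The scan.** Fix its outcome. The outcome splits the levels j ≥ 1 into runs. Each run starts just after an open level a and ends at the next open level b, except that the last run never ends. Different runs use different noise variables. The new user affects the queries of at most one run, and changes each by at most u.

Suppose some noise values produce this run on one of the two datasets. Adding u to $\rho_a$, and 2u to $\nu_b$ if b exists, produces the same run on the other dataset. These shifts change the noise density by a factor of at most $e^{gu}$. So the probability of each scan outcome changes by a factor within $e^{\pm gu}$.

**The counts and slots.** Condition on the scan, on the rounded budgets of the users in D, and on the new user's rounded budget T. If T = 0, nothing changes. If $T=t_j$, then $N_j$ grows by one, so the law of η changes by a factor within $e^{\pm gT}$.

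Now also fix η, and let $N_j$ denote the count in D. The two fillings can be coupled so that they differ in at most one slot, of budget T:

- If $N_j<s_j$, the two padded lists have the same length and differ in one item.
- If $N_j\ge s_j$, draw the selection for D′. If it contains the new user, replace that user by a uniformly random unselected one. The result is a uniform selection for D.

Since $M_\eta$ is η-DP, the counts and slots together change output probabilities by a factor within $e^{\pm(1+g)T}$.

**The rounding.** If u ≥ g, then T = u. Otherwise 0 ≤ T ≤ g and 𝔼T ≤ u. We use $e^z\le1+z+z^2$ on [0,1] for the upper bound and Jensen's inequality for the lower bound. In both cases,

$$\mathbb E\,e^{(1+g)T}\le e^{(1+g)(1+2g)u},\qquad \mathbb E\,e^{-(1+g)T}\ge e^{-(1+g)u}.$$

Given the scan, the output law on D does not involve T, so we may average over T. Adding the cost of the scan, the privacy loss is at most (1+4g+2g²)u ≤ (1+5g)u ≤ ε. ∎

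## Appendix B. Proofs of Theorem 5 and Corollary 6

The vector η need not be close to ε entry by entry. We first show that only partial sums of the small entries matter. We then show that HDR preserves those sums.

### B.1 Transferring budget between slots

**Lemma 10.** *Let a and b be demand vectors that agree outside a set of coordinates, which we label 1, …, r. On this set, suppose that both are non-decreasing, that $(1+g)a_i\le g$ and $b_i\le g$, and that*

$$(1+g)^5\sum_{i\le j}a_i\le\sum_{i\le j}b_i\qquad\text{for all } j\le r.$$

*Then $\mathcal R(b,\beta)\le\mathcal R(a,\beta)$ for every task, every setting and every β.*

*Proof.* Randomly permuting the inputs, independently of their values, cannot increase the worst-case failure probability in any setting. We use such permutations to turn an a-DP mechanism M into a b-DP one.

Say that coordinate i has *weight* $w_i$ if changing it multiplies output probabilities by at most $1+w_i$. Initially we may take $w_i=w_i^0:=(1+g)a_i$ for i ≤ r. These weights will always stay at most g. Put κ = (1+g)².

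*One transfer.* Suppose $w_i<w_j$. Let M′ swap inputs i and j with probability p and then run M. Fix an event S and an input x′. Let φ be the conditional probability that the swap occurred, given M′(x′) ∈ S. A swap changes the probability of S by a factor of at most κ, so p/κ ≤ φ ≤ κp.

Changing input i multiplies ℙ{M′(x′) ∈ S} by at most $1+w_i+\varphi(w_j-w_i)$. Changing input j multiplies it by at most $1+w_j-\varphi(w_j-w_i)$. Null events stay null, and all other coordinates keep their guarantees. So the choice $p=\kappa z/(w_j-w_i)$, provided it is at most 1, gives the new weights

$$w_i+\kappa^2z\qquad\text{and}\qquad w_j-z .$$

*A sequence of transfers.* Process j = 1, …, r in order. While $w_j>b_j$, choose i < j with $w_i<b_i$ and make the transfer with

$$z=\min\{w_j-b_j,\ (b_i-w_i)/\kappa^2\}.$$

Here p ≤ 1, because $w_j>b_j\ge b_i\ge w_i+\kappa^2z$. Each transfer brings one of the two weights to its target, so the loop ends.

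It remains to check that a suitable i exists. Each transfer raises the sum of the weights by (κ²−1)z, and the amount taken from any coordinate is at most its initial weight. Hence, while j is being processed,

$$\sum_{i\le j}w_i\le\kappa^2\sum_{i\le j}w^0_i\le\sum_{i\le j}b_i .$$

So $w_j>b_j$ forces $w_i<b_i$ for some i < j. At the end, $1+w_i\le e^{b_i}$ for all i ≤ r. ∎

### B.2 The published vector

Call a user or a slot *low* if its budget, $u_i$ or $\eta_i$, is at most g. Let $u^{lo}$ and $\eta^{lo}$ list the low budgets. For a vector v, let $G_v(r)$ be the sum of its entries after the r largest are removed. For open j, write $d_j=N_j-s_j$.

**Lemma 11.** *With probability at least 1−γβ, all $d_j$ are non-negative, $\sum_{j<0}t_jd_j\le B_2$, and*

$$G_{\eta^{lo}}(r)\ge(1-2g)\,G_{u^{lo}}(r)-B_1\qquad\text{for all integers } r\ge0.\tag{2}$$

*Here $B_1\lesssim_\gamma\log\log(n+2)+\log(1/\beta)$ and $B_2\lesssim_\gamma\log(1/\beta)\log\log(1/\beta)$. If all finite demands are at most 1/γ, then $B_2\lesssim_\gamma\log(1/\beta)$.*

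*Proof.* **The good event.** We require $|\rho_j|\le3\lambda_j/g$ for j ≥ 0, $|\nu_j|\le3\lambda_j/g$ for j ≥ 1, and $|\zeta_j|\le\lambda_j/(gt_j)$ for all j. Each condition fails with probability $e^{-\lambda_j}$.

Given the scan, list the low users at or above the lowest open level in non-decreasing order of $u_i$. Each has $T_i\in[0,g]$ and $\mathbb ET_i=u_i$, so $\mathbb Ee^{(1-g)u_i-T_i}\le1$. We apply the maximal inequality for non-negative supermartingales. Except with probability $e^{-\lambda_0}$, every prefix I of the list satisfies

$$\sum_{i\in I}(u_i-T_i)\le g\sum_{i\in I}u_i+\lambda_0.\tag{3}$$

All these failure probabilities sum to $(2\pi^2/3-1)\gamma\beta/8<\gamma\beta$. Assume from now on that none of the failures occurs.

**The counts.** An integer nearest to y ≥ 0 is at most 2y. Therefore

$$0\le d_j\le\frac{4\lambda_j}{gt_j}.\tag{4}$$

Since $d_j$ is an integer, it vanishes unless $gt_j\le4\lambda_j$. For j < 0, this requires $|j|\lesssim_\gamma\log\lambda_0$. Each such level has $t_jd_j\lesssim_\gamma\lambda_0$, which gives the bound on $B_2$. If all finite demands are at most 1/γ, only $O_\gamma(1)$ levels j < 0 are occupied, which gives the improved bound.

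**The scan.** The noise in the test at level j is at most $6\lambda_j/g\le\theta_j/2$. So an opened level j ≥ 1 has $q_j\ge\theta_j/2$, and a closed level has $q_j\le3\theta_j/2$.

Let $j^*$ be the first j ≥ 1 with $t_j\le1/n$, and put $\Lambda=4\lambda_{j^*}$. Then $\Lambda\lesssim_\gamma\log\log(n+2)+\log(1/\beta)$. The users at levels beyond $j^*$ have total budget at most 1.

Call a maximal interval of closed levels a *gap*. The budget in the part of a gap up to $j^*$ equals $q_j$ for some closed $j\le j^*$, unless that part is empty. So each gap holds total budget at most

$$\tfrac32\theta_{j^*}+1\le2\theta_{j^*}=4\Lambda/g^2.$$

For the same reason, an open level $j>j^*$ has $\theta_j/2\le q_j\le2\theta_{j^*}$. Thus $\lambda_j\le\Lambda$ for every open j ≥ 0.

Now fix any level t ≤ g, open or closed. Define

$$K_v(t)=\sum_i\min\{v_i,t\},\qquad W(t)=\sum_{i:\,u_i<t}u_i,$$

and let $T^{lo}$ list the rounded budgets of the low users.

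**Loss from rounding.** Consider each user's contribution to $K_{u^{lo}}(t)-K_{T^{lo}}(t)$.

- Users in the final gap, or in a gap that contains t, contribute at most 8Λ/g² in total.
- Every other user with $u_i\ge t$ has $T_i\ge t$ and contributes nothing. Users with $u_i=0$ also contribute nothing.
- The remaining users have $u_i<t$ and $T_i\le t$. They form a prefix to which (3) applies.

Hence

$$K_{u^{lo}}(t)-K_{T^{lo}}(t)\le gW(t)+9\Lambda/g^2 .$$

**Loss from counting.** We have $K_{T^{lo}}(t)-K_{\eta^{lo}}(t)=\sum_j d_j\min\{t_j,t\}$, summed over open j ≥ 0. We bound the terms with (4).

- Levels above t contribute at most $(4\Lambda/g)\sum_{l\ge1}(1+g)^{-l}=4\Lambda/g^2$.
- The highest open level with $t_j\le t$, if there is one, contributes at most 4Λ/g.
- Every lower open level contributes at most $4\lambda_j/g=g\theta_j/2\le gq_j$. These $q_j$ count disjoint sets of users with $u_i<t$, so the contributions total at most gW(t).

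Adding the two losses and setting $B_1=17\Lambda/g^2$ gives

$$K_{\eta^{lo}}(t)\ge K_{u^{lo}}(t)-2gW(t)-B_1.\tag{5}$$

**From K to G.** Inequality (2) is trivial if $G_{u^{lo}}(r)=0$. Otherwise, let t be the (r+1)-st largest entry of $u^{lo}$. Then $G_{u^{lo}}(r)=K_{u^{lo}}(t)-rt\ge W(t)$. Every vector v satisfies $G_v(r)\ge K_v(t)-rt$. Subtracting rt from both sides of (5) therefore proves (2). ∎

### B.3 Proof of Theorem 5

Work on the event of Lemma 11, so that no slot is padded. Let s be the number of slots and $s_0$ the number of low slots. All rates below are at confidence parameter (1−γ)β.

**Few records are lost.** Form a set Z of users as follows. Take all low users except the $s_0$ with the largest demands, and add $d_j$ users from each level j < 0. This set is only for the analysis and need not be the set of unseated users. It has n−s members.

Taking $r=s_0$ in (2) gives $G_{u^{lo}}(s_0)\le2B_1$. Also $\epsilon_i\le(1+5g)(1+g)u_i\le2u_i$. So Z has total demand at most $4B_1+2B_2$.

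**The slots dominate the remaining users.** The budgets $u_i>g$ of the users outside Z are exactly the entries of η above g. Let v list the $s_0$ low budgets outside Z in non-decreasing order, and sort $\eta^{lo}$ likewise. Since $G_v\le G_{u^{lo}}$, inequality (2) with $r=s_0-j$ gives

$$\sum_{i\le j}\eta^{lo}_i\ge(1-2g)\sum_{i\le j}v_i-B_1\qquad (j\le s_0).$$

Obtain v′ by zeroing the shortest prefix of v with sum at least $2B_1$, or all of v if there is no such prefix. Then

$$\sum_{i\le j}\eta^{lo}_i\ge(1-2g)\sum_{i\le j}v'_i\qquad(j\le s_0).$$

Let Z′ consist of Z and the users just zeroed. Its total demand is at most $8B_1+2B_2+2$. Choose $C_\gamma$ so that this is at most B. In particular, $n-s\le m_\epsilon(B)$.

Put c = (1−γ)(1+5g)(1+g). Then $(1-\gamma)\epsilon_i\le cu_i$, and

$$c(1+g)^5\le e^{-15g+11g}\le1-2g.$$

So Lemma 10 applies with cv′ and $\eta^{lo}$ on the low coordinates, the other coordinates being those of η.

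Let ξ be any vector of length s that consists of the entries $(1-\gamma)\epsilon_i$ for a set of distinct users outside Z′, together with zeros. Rates do not change when demands are reordered, and they do not increase when demands are raised. Lemma 10 therefore gives

$$\mathcal R(\eta)\le\mathcal R(\xi).$$

For (B), take ξ to be $(1-\gamma)\epsilon^{[s]}$ with the members of Z′ zeroed. For (A), let ξ contain all users outside Z′. A coordinate of demand zero cannot affect the output, so appending such coordinates leaves a statistical rate unchanged. Thus $\mathcal R_{stat}(\xi)$ is the rate of (1−γ)ε with Z′ zeroed. In both cases, $\mathcal R(\xi)$ is at most the rate after withdrawal stated in the theorem.

**The input has the right law.** The seating depends on the demands but not on the datapoints. Condition on it.

- In the statistical setting, the slots hold i.i.d. samples from P.
- In the correlated setting, they hold a fixed sub-dataset x′.
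- In the weakly-correlated setting, given the multiset x′ that they hold, its order is uniform.

In each case, the loss of $M_\eta$ exceeds $\mathcal R(\eta)$ with probability at most (1−γ)β. Adding the failure probability γβ of Lemma 11 completes the proof. ∎

### B.4 Proof of Corollary 6

Set $\mu(\emptyset)=x_\circ$. A mean estimator for n records gives one for s ≥ 1 records: pad with $x_\circ$, and map the output y to $(ny-(n-s)x_\circ)/s$. This multiplies the error by n/s. So the rate in Theorem 5(B) is at most R/(1−h). It is also at most Δ, by the constant estimator $x_\circ$. Since ‖μ(x′)−μ(x)‖ ≤ Δh, the first bound follows, and the error is also at most 2Δ.

The benchmark R allows the $m_\epsilon(B)$ smallest demands to be zeroed. Changing the data of these users can move the mean by any amount approaching Δh without changing the output law. As the failure probability is below 1/2, this gives R ≥ Δh/2.

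If h ≤ 1/2, the first bound is therefore at most 4R. If h > 1/2, then 2Δ ≤ 8R. ∎

## Appendix C. Proof of Theorem 7

**The task.** Let L = ½ log log n and $n_j=4^j\lceil L\rceil$. Let J be the largest index with $n_J\le n$, so that J ≃ log n. Fix a finite field 𝔽 with more than n³ elements.

A distribution P is specified by polynomials $f_1,\dots,f_J$ over 𝔽 with $\deg f_j\le n_j/4$ and $f_j(0)\in\{0,1\}$. A datapoint is $(z,f_1(z),\dots,f_J(z))$, where z is uniform on the nonzero elements of 𝔽. An output is a pair (j, b) ∈ [J]×{0,1}. Its loss is $H^{-j}$ if $b=f_j(0)$, and 1 otherwise.

In the demand vector $\epsilon^j$, exactly $n_j$ users demand $L/n_j$ and the other $n-n_j$ demand zero.

**Public demands.** Use the $n_j$ users with positive demand. Let $S_b$ be the largest number of their datapoints whose $f_j$-value agrees with a single polynomial f of degree at most $n_j/4$ with f(0) = b. This score has sensitivity one. Output (j, b) with probability proportional to $\exp(LS_b/(2\Gamma n_j))$. This is the exponential mechanism [17], and it is $\epsilon^j/\Gamma$-DP.

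Except with probability 1/n, the points z are distinct. In that case the correct bit scores $n_j$ and the wrong bit scores at most $n_j/4$. So the failure probability is at most $e^{-3L/(8\Gamma)}+1/n$. Since B = L/(4Γ), this is below $e^{-B}/8$ for large n. By (1),

$$\mathcal R^B_{stat}(\epsilon^j/\Gamma,\,1/8)\le H^{-j}.$$

**Hidden demands.** Suppose the theorem fails for some A. Then for every j and every P, under demands $\epsilon^j$, the mechanism outputs a correct pair with index at least j with probability at least 3/4.

Draw the polynomials independently and uniformly. For j′ > j, the polynomial $f_{j'}$ has at least $n_j$ independent uniform non-constant coefficients. Its values at any $n_j$ nonzero points are therefore independent of $f_{j'}(0)$. Users with demand zero do not affect A. So an output with index above j is correct with conditional probability 1/2. If $p_j$ is the probability that the index equals j, then $p_j+(1-p_j)/2\ge3/4$, which gives $p_j\ge1/2$.

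The total demand is L. By Definition 2, on the empty dataset A outputs index j with probability at least $e^{-L}/2$. Summing over j gives $J\le2e^L=2\sqrt{\log n}$, which is false for large n. ∎

## Appendix D. Proof of Theorem 8

We treat frequency estimation. For mean estimation, use scalar Laplace noise in the upper bounds and the datapoints 0 and 1 in the lower bounds.

For demands in [0,1] and b, C ≥ 1, we have

$$1\le m_\epsilon(b)\le m_\epsilon(Cb)\le4C\,m_\epsilon(b).$$

The last inequality holds because any $m_\epsilon(b)+1$ demands sum to more than b.

We need the rates for public demands in an explicit form. The PAC formula is essentially the correlated-setting result of [3].

**Lemma 12.** *For $\epsilon\in[0,1]^n$ and β ≤ 1/4,*

$$\mathcal R_c^f(k,\beta,\epsilon)\simeq\frac{m_\epsilon(\log(k/\beta))}{n},\qquad \mathcal E_c^f(k,\epsilon)\simeq\Big(\frac{m_\epsilon(\log4k)}{n}\Big)^2.$$

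*Proof.* Let b = log(k/β) and $m=m_\epsilon(b)$. The upper bounds are trivial if m > n/2. Otherwise, drop the m most private users, which causes bias at most m/n. All remaining demands exceed b/(m+1), so Laplace noise of scale 8m/(nb) in each bin suffices. The largest of k standard Laplace magnitudes exceeds b with probability at most β, and its second moment is O(log² 4k). This gives the PAC upper bound and, with β = 1/4, the MSE upper bound.

For the lower bound, let $h=m_\epsilon(b/2)$ and note that b/2 > 1. Let $x^i$ put the h most private users in category i and all others in category 1. The k frequency vectors are at pairwise distance h/n. If the (1−β)-quantile error were below h/(2n) on each, then group privacy would make the failure probability on $x^1$ at least $(k-1)(1-\beta)e^{-b/2}$. This exceeds β, because k/β ≥ 8.

Finally, Markov's inequality gives $\mathcal E_c^f(k,\epsilon)\ge\mathcal R_c^f(k,1/4,\epsilon)^2/4$. ∎

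**Upper bounds.** Apply Corollary 6 with γ = 1/2, and clip the output to $[0,1]^k$. Suppose there are n′ ≤ n users. By (1) and Lemma 12, with probability at least 1−β the error is

$$\lesssim\ \frac{m_\epsilon\big(\log(k/\beta)+\log\log(n+2)\big)}{n'}\ \lesssim\ \Big(1+\frac{\log\log n}{\log(k/\beta)}\Big)\,\mathcal R_c^f(k,\beta,\epsilon).\tag{6}$$

For MSE, use β = 1/(4n²). The first expression in (6) is then $\lesssim(1+\log n/\log k)\,(\mathcal E_c^f)^{1/2}$. The failure event adds at most $1/(4n^2)\lesssim\mathcal E_c^f$ to the MSE.

**Lower bounds.** The all-zero demand vector shows that both prices are at least 1. So we may assume that n is large and that the claimed price exceeds a large constant.

*PAC error.* Let L = ½ log log n, which we may assume exceeds log(k/β). Let $D_0$ contain $n_0=\lfloor n/2\rfloor$ users of category 1 and demand 1. For each $n_j=4^j\lceil L\rceil\le n_0$ with j ≥ 1, form $D_j$ by adding $n_j$ users of category 2 and demand $L/n_j$. There are J ≃ log n such datasets.

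In $D_j$, category 2 has frequency $p_j=n_j/(n_0+n_j)$, and $p_{j+1}\ge2p_j$. By Lemma 12, the public rate for these demands is $\lesssim p_j\log(k/\beta)/L$.

Suppose a mechanism has ratio below a small enough multiple of L/log(k/β). Then on $D_j$, its estimate for category 2 lies in $[0.9p_j,\,1.1p_j]$ with probability at least 3/4. These intervals are disjoint. The added users have total demand L, so each interval has probability at least $\frac34e^{-L}$ under $D_0$. This gives $J\le\frac43\sqrt{\log n}$, a contradiction.

*Mean-squared error.* Let L = ½ log n, which we may assume exceeds log 4k. Let $D_0$ contain $\lfloor\sqrt n\rfloor$ users of category 1 and demand 1. The public MSE for these demands is ≲ (log k)²/n.

Consider a mechanism with ratio at most (log n/log k)², since otherwise there is nothing to prove. Its MSE on $D_0$ is ≲ (log n)²/n. So its estimate for category 2 exceeds 1/2 with probability ≲ (log n)²/n.

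Now bring the number of users up to n by adding users of category 2 with equal demands that total L. The probability of the same event is at most $e^L\cdot O(\log^2n/n)=o(1)$. The true frequency of category 2 is 1−o(1), so the MSE is at least 1/8. By Lemma 12, the public MSE for the new demands is ≲ (log k/log n)². The ratio is therefore ≳ (log n/log k)². ∎

## Appendix E. Proof of Theorem 9

**(A)** Each user speaks once, so that user's demand E is independent of the earlier messages. We may therefore replace the randomizer by $\bar Q(\cdot|x)=\mathbb E\,Q(\cdot|x,E)$ without changing the law of the transcript. Since E ∈ [0,1], we have $\mathbb Ee^{E}\le e^{2\bar\epsilon}$ and $\mathbb Ee^{-E}\ge e^{-\bar\epsilon}$. Thus

$$e^{-\bar\epsilon}Q_0\le\bar Q(\cdot|x)\le e^{2\bar\epsilon}Q_0\qquad\text{for all }x,$$

and $\bar Q$ is $3\bar\epsilon$-locally private.

**(B)** Let $\bar Q$ be $\bar\epsilon/4$-locally private, and put $Q_0=\bar Q(\cdot|x_\circ)$. The density of $\bar Q(\cdot|x)$ with respect to $Q_0$ lies in $[1-\bar\epsilon/2,\ 1+\bar\epsilon/2]$. Define

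$$Q(\cdot|x,\epsilon)=Q_0+\frac{\epsilon}{\bar\epsilon}\big(\bar Q(\cdot|x)-Q_0\big).$$

This measure has total mass one, and its density lies in $[1-\epsilon/2,\ 1+\epsilon/2]\subseteq[e^{-\epsilon},e^{\epsilon}]$. So it is a demand-hiding randomizer, and its average over the demand is $\bar Q(\cdot|x)$. ∎
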